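\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\code}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\ff}{\mathbb{F}}
\newcommand{\wt}{\mathsf{w}}
\newcommand{\eps}{\epsilon}
\newcommand{\AWGNC}{\mathrm{AWGNC}}
\newcommand{\BSC}{\mathrm{BSC}}
\newcommand{\mf}{\text{max-frac}}

\title{On the Number of Parity Checks Needed\\ to Approach the Best Pseudoweight}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $w$ be the minimum pseudoweight of a binary linear code of length $n$ when every dual codeword is used as a parity check. We determine, up to a factor $\log n$ in the exponent, how many checks are needed in the worst case to reach pseudoweight $\alpha w$ for fixed $\alpha$. On the BSC the exponent is $w$ for all $0<\alpha\le1$. On the AWGNC it is $\min\{w,n/\sqrt w\}$ for $1/2<\alpha<1$, and it drops to $\min\{w,(n^2/w)^{1/3}\}$ for $0<\alpha<1/2$. The upper bounds hold for all codes. The lower bounds hold for all large integers $w$ up to a small constant times $n$ (BSC) or up to $n^{1-\delta}$ for any fixed $\delta>0$ (AWGNC), and they are attained by codes of finite pseudocodeword redundancy. In particular, a finite pseudocodeword redundancy can be $2^{\Omega(n)}$ on the BSC and $2^{\Omega(n^{2/3})}$ on the AWGNC. We also show that both binary Golay codes have finite AWGNC pseudocodeword redundancy.
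\end{abstract}

\section{Introduction}

The linear-programming (LP) decoder~\cite{FWK} works with a parity-check matrix, and its errors are caused by the pseudocodewords of that matrix. The minimum pseudoweight~\cite{FKKR,VK} takes the place of the minimum distance. It fixes the error-correcting radius on the binary symmetric channel (BSC) and the asymptotic coding gain on the additive white Gaussian noise channel (AWGNC). Redundant rows can raise it, at the price of a larger linear program. Its best value $w$ is reached when the whole dual code is used.

Zumbr\"agel, Flanagan and Skachek~\cite{ZFS} studied the \emph{pseudocodeword redundancy}, or pseudoredundancy, which is the least number of rows that make the minimum pseudoweight equal to the minimum distance. The BSC version goes back to Kelley and Sridhara~\cite{KS}. It was shown in~\cite{ZFS} that the pseudoredundancy of a random code is infinite on both channels. Polynomial upper bounds are known for several families, including Hamming, simplex and projective-plane codes~\cite{ZFS,ZSF,LZGW,SV}. The journal version~\cite{ZSF} proposes, as a direction for research, to describe the tradeoff between complexity and performance as rows are added.

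For the erasure channel the pseudoredundancy is the stopping redundancy~\cite{SchV}, which can be exponential. For the BSC and the AWGNC, we know of no earlier example whose pseudoredundancy is finite and superpolynomial. The difficulty is that random dense checks, which make the stopping redundancy large, make the pseudoredundancy infinite. In the other direction, Bazzi and Audah~\cite{BA} showed that long checks do not improve the BSC threshold of sufficiently expanding low-density codes.

Here we determine the worst-case tradeoff. Let $\rho^\alpha(\code)$ be the least number of rows that give pseudoweight at least $\alpha w$, and put
\begin{equation}\label{eq:E}
E(n,w)=\begin{cases}
w & \text{BSC},\ 0<\alpha\le 1,\\
\min\{w,\ n/\sqrt w\} & \text{AWGNC},\ 1/2<\alpha<1,\\
\min\{w,\ (n^2/w)^{1/3}\} & \text{AWGNC},\ 0<\alpha<1/2.
\end{cases}
\end{equation}
For fixed $\alpha$, every code of length $n$ satisfies
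\[ \log\rho^\alpha(\code)=O\big(E(n,w)\log n\big) \]
(Theorem~\ref{thm:upper}). Conversely, let $w$ be a large integer, with $w\le cn$ for a small $c=c(\alpha)>0$ on the BSC, and $w\le n^{1-\delta}$ for a fixed $\delta>0$ on the AWGNC. Then some code of length $n$, distance $w$ and finite pseudoredundancy has
\[ \log\rho^\alpha(\code)=\Omega\big(E(n,w)\big) \]
(Theorems~\ref{thm:bsc} and~\ref{thm:awgn}).

The two channels therefore behave differently. On the BSC, an asymptotically good code can be LP decodable up to half its distance and yet need $2^{\Omega(n)}$ checks for a prescribed fraction of that radius. On the AWGNC, subexponentially many checks always come within any fixed loss of the best coding gain, and their number has a transition at a loss of $10\log_{10}2\approx3$~dB. The worst-case exponent is $n^{2/3+o(1)}$ for every smaller positive loss, and $n^{1/2+o(1)}$ for every larger one.

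In the last section we answer a question left open in~\cite{ZFS,ZSF}, by showing that the two binary Golay codes have finite AWGNC pseudoredundancy.

\section{General Settings}

Codes are binary and linear. The \emph{checks} of a code are its dual codewords, and its \emph{codimension} is the dimension of its dual. We identify a binary vector with its support and write $x(S)=\sum_{i\in S}x_i$. A real vector $x\ge0$ \emph{satisfies} a check $h$ if
\[ x_i\le x(h\setminus\{i\})\qquad\text{for all } i\in h. \]
The \emph{fundamental cone} $\cK(H)$ consists of the vectors $x\ge0$ that satisfy all rows of $H$. We write $\cK(\code)$ for the cone given by all checks of $\code$.

For $x\ge0$ and real $\xi\geq 0$, let $\Phi_x(\xi)$ be the maximum of $\langle z,x\rangle$ over $z\in[0,1]^n$ with $\|z\|_1\le\xi$. The pseudoweights of a nonzero $x$ are
\[
\wt_\AWGNC(x)=\frac{\|x\|_1^2}{\|x\|_2^2},\qquad
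\wt_\BSC(x)=2\,\Phi_x^{-1}\Big(\frac{\|x\|_1}{2}\Big),\qquad
\wt_\mf(x)=\frac{\|x\|_1}{\|x\|_\infty}.
\]
Thus $\wt_\BSC(x)\ge w$ if and only if $\Phi_x(w/2)\le\|x\|_1/2$.

Let $\code$ be a nonzero code of length $n\ge2$ and minimum distance $D$. For each pseudoweight, let $\wt^{\min}(H)$ and $\wt^*(\code)$ be its minima over the nonzero vectors of $\cK(H)$ and $\cK(\code)$. For every parity-check matrix $H$ of $\code$ we have $1\le \wt^{\min}(H)\le\wt^*(\code)\le D$.

\begin{definition}
For $0<\alpha\le1$, the \emph{$\alpha$-pseudoredundancy} of $\code$ is
\[ \rho^\alpha(\code)=\min\{\#\text{rows}(H) : \ker H=\code,\ \wt^{\min}(H)\ge\alpha\,\wt^*(\code)\}. \]
\end{definition}

The pseudoredundancy $\rho(\code)$ of~\cite{ZFS} is finite exactly when $\wt^*(\code)=D$, and then $\rho(\code)=\rho^1(\code)\ge\rho^\alpha(\code)$.

We write $f\asymp g$ if $f=O(g)$ and $g=O(f)$. We use the Chernoff and Hoeffding bounds, and the standard estimate
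\begin{equation}\label{eq:binom}
\sum_{i\le b}\binom ai\le\Big(\frac{ea'}{b}\Big)^{b}\qquad\text{for real } b>0 \text{ and } a'\ge\max\{a,b\}.
\end{equation}

\section{Basic Connections}

\begin{lemma}\label{lem:farkas}
If a homogeneous linear inequality holds on $\cK(\code)$, then there are at most $n$ checks such that it holds for every $x\geq0$ satisfying them.
\end{lemma}

\begin{proof}
By Farkas' lemma, the inequality is a nonnegative combination of those defining $\cK(\code)$. By Carath\'eodory's theorem, $n$ of them suffice.
\end{proof}

Suppose that $\code'$ arises from $\code$ by repeating coordinates, with arbitrary multiplicities. Adding the entries over the copies of each coordinate turns a check of $\code'$ into a check of $\code$, which we call its \emph{fold}.

\begin{lemma}\label{lem:repeat}
Every vector in $\cK(\code')$ is the repetition of a vector in $\cK(\code)$. If $x$ satisfies the fold of $h$, then the repetition of $x$ satisfies $h$.
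\end{lemma}

\begin{proof}
The checks of $\code'$ include those of $\code$, as well as checks of weight two that force copies to be equal. This gives the first claim. If $h$ contains two or more copies of a coordinate, their inequalities are trivial. If it contains exactly one, the inequality follows from that of the fold.
\end{proof}

\begin{lemma}\label{lem:distance}
Consider the BSC or the AWGNC, and let $D$ be a positive integer. Suppose that $\code_0$ has length at most $n-D$, that $\wt^*(\code_0)\ge D$, and that any $M$ checks of $\code_0$ are satisfied by some nonzero vector of pseudoweight less than $\alpha D$. Then some code $\code$ of length $n$, distance $D$ and dimension $\dim\code_0+1$ has
\[ M<\rho^\alpha(\code)\le\rho(\code)<\infty. \]
\end{lemma}

\begin{proof}
Take the direct sum of $\code_0$ and the repetition code of length $D$, and pad it with zero coordinates. A vector of $\cK(\code)$ is a sum of vectors from the cones of the two summands. Both $\|x\|_2$ and $\Phi_x(D/2)$ are subadditive in $x$, so $\wt^*(\code)\ge D$. As $\code$ has a word of weight $D$, both $\wt^*(\code)$ and the distance equal $D$. Any $M$ checks of $\code$ restrict to checks of $\code_0$, and the vector given by the hypothesis, extended by zeros, satisfies them.
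\end{proof}

\section{Upper Bounds for Arbitrary Codes}

In the next two lemmas, $w=\wt^*_\AWGNC(\code)$, $0<\eps<1/2$ and $\beta=1/((1-\eps)^2w)$. The first lemma controls the large entries of a pseudocodeword.

\begin{lemma}\label{lem:large}
For every integer $s\ge1$ there are at most $n(3n/\eps)^s$ checks with the following property. If $x$ satisfies them and $\|x\|_1=1$, then $\sum_{i\in S}x_i^2\le\beta$ whenever $|S|\le s$.
\end{lemma}

\begin{proof}
We may assume $s\le n$. For each $s$-set $S$, take an $\eps$-net of the unit sphere of $\mathbb R^S$ with at most $(3/\eps)^s$ points. For each net point $z$, the inequality $\langle z,x\rangle\le\|x\|_1/\sqrt w$ holds on $\cK(\code)$, and we apply Lemma~\ref{lem:farkas} to it. The claim follows since some net point has $\langle z,x\rangle\ge(1-\eps)\|x|_S\|_2$.
\end{proof}

The second lemma controls the small entries. As in~\cite{ZFS}, a small constant vector takes care of all long checks.

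\begin{lemma}\label{lem:small}
Let $q\ge1$ be an integer. If $x$ satisfies all checks of weight at most $q$ and $\|x\|_1=1$, then
\[ \sum_i\min\{x_i,\eps q/n\}^2\le\beta. \]
\end{lemma}

\begin{proof}
On coordinates where $\code$ is identically zero we have $x_i=0$, and we may delete them. The remaining nonzero checks have weight at least two. Put $\tilde x_i=\min\{x_i+\eps/n,\eps q/n\}$. Adding a constant and truncating both preserve the inequalities of the short checks. In a longer check, the entries other than a given one sum to at least $q\eps/n$. So $\tilde x$ satisfies all checks, and $\|\tilde x\|_2^2\le(1+\eps)^2/w\le\beta$.
\end{proof}

\begin{theorem}\label{thm:upper}
In each case of~\eqref{eq:E}, every code $\code$ of length $n$ with $\wt^*(\code)=w$ satisfies
\[ \log\rho^\alpha(\code)=O\big(E(n,w)\log n\big), \]
where the constant depends only on $\alpha$. Moreover, $\rho^1_\mf(\code)\le n^2+n$.
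\end{theorem}

\begin{proof}
Any set of checks becomes a parity-check matrix after adding at most $n$ rows. For the max-fractional weight, apply Lemma~\ref{lem:farkas} to the $n$ inequalities $\wt^*_\mf(\code)\,x_i\le\|x\|_1$. For the BSC, $\Phi_x(w/2)$ is a maximum of at most $n^{w/2+1}$ linear forms. Each is at most $\|x\|_1/2$ on $\cK(\code)$, so $\rho^1_\BSC(\code)\le n^{w/2+2}+n$.

For the AWGNC, normalise $\|x\|_1=1$. The two lemmas use $2^{O((s+q)\log n)}$ checks for fixed $\eps$. We make three choices.
\begin{enumerate}
\item Use only Lemma~\ref{lem:large}, with $s=\lceil w/\eps\rceil$. The entries other than the $s$ largest are at most $1/s$, so $\|x\|_2^2\le\beta+1/s\le(1+\eps)\beta$.
\item Take $s=1$ and $q=\lceil n\sqrt\beta/\eps\rceil$. All entries are at most $\sqrt\beta\le\eps q/n$, so $\|x\|_2^2\le\beta$.
\item Take $s=\lceil(n^2/w)^{1/3}\rceil$ and $q=\lceil n\sqrt{\beta/s}/\eps\rceil=O(s)$. The entries other than the $s$ largest are at most $\sqrt{\beta/s}\le\eps q/n$, so $\|x\|_2^2\le2\beta$.
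\end{enumerate}
For small enough $\eps$, the first two choices work for any $\alpha<1$, and the third works for any $\alpha<1/2$.
\end{proof}

\section{Codes Based on Nets and Geometries}

We now build the components for the lower bounds. Their coordinates are divided into \emph{heads}, which may take large values, and a \emph{background}. Each head is bounded in terms of the background mass in a block, and each point lies in $J$ blocks. When all checks are available, a head can use checks that avoid a small set of points, so the same mass cannot support several large heads. With few checks, a random sparse set cannot be avoided, and its mass is used $J$ times. The effect resembles the gap between adaptive and oblivious routing~\cite{MMVW}.

If $Y$ is the background, we say that $x\ge0$ \emph{covers} a check $h$ when
\[ x(h\cap Y)\ge x_a\ \text{ for all heads } a\in h,\qquad x(h\cap Y)\ge2x_v\ \text{ for all } v\in h\cap Y. \]
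A covered check is satisfied. If two codes share heads but have disjoint backgrounds, and $x$ covers one check of each, then $x$ also satisfies the sum of these two checks.

\subsection{Euclidean Geometry Codes}

Parts (a) and (d) of the next lemma are classical. The argument for (b) follows Guo, Kopparty and Sudan~\cite{GKS}.

\begin{lemma}\label{lem:eg}
Fix $m\ge2$, let $Q\to\infty$ through powers of two, and put $N=Q^m$. Let $\cL$ be the binary span of the lines of $\ff_Q^m$.
\begin{itemize}
\item[(a)] Every nonzero word of $\cL$ has weight at least $Q$.
\item[(b)] $\dim\cL=O(NQ^{-c})$ for some $c=c(m)>0$.
\item[(c)] $\cL$ has $2^{o(u)}$ words of weight at most $u$, uniformly for $u\ge Q/2$.
\item[(d)] If $x$ satisfies all lines, then $\|x\|_\infty\le\|x\|_1/Q^{m-1}$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $F$ be the space of $\ff_Q$-valued functions that sum to zero on every line. It has codimension $\dim\cL$, is closed under squaring, and contains all polynomials of degree at most $Q-2$. Given a nonempty set of fewer than $Q$ points, some product of at most $Q-2$ affine forms vanishes at all of them but one. This proves (a).

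Fix $r$ with $2^r\ge m$. The monomials with exponents in $[0,Q-1]$ form a basis of all functions. If the top $r$ binary digits vanish in every exponent, the degree is at most $Q-2$. Squaring rotates the digits cyclically. Hence a monomial lies in $F$ whenever its exponents have $r$ consecutive zero digits in common. The fraction of other monomials is at most $(1-2^{-mr})^{\lfloor(\log_2Q)/r\rfloor}$, which proves (b).

Put $\lambda=\dim\cL/N$. All translates of an information set of $\cL$ are information sets. By Markov's inequality, there is a translate on which at least half of the words of weight at most $u$ have at most $2\lambda u$ ones. So there are at most $2(N+1)^{2\lambda u}$ such words, and (c) follows from (b).

For (d), sum the inequalities of the $(Q^m-1)/(Q-1)$ lines through a point.
\end{proof}

\subsection{Guarding the Background}

We must keep the background mass from concentrating. A set $Y$ of coordinates is \emph{guarded} by a code $P$ if $Y$ is identified with a subset of the coordinates of $P$, and the restrictions to $Y$ of all checks of $P$ are imposed as checks. For any $x$ satisfying them, the vector $x|_Y$, extended by zeros, lies in $\cK(P)$.

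\begin{lemma}\label{lem:guards}
Codes $P$ of the following two kinds exist for all large lengths $n'$.
\begin{itemize}
\item[(a)] For fixed $m'\ge2$: the codimension is $o(n')$, and $\|x\|_\infty\le\|x\|_1/(n')^{1-1/m'}$ on $\cK(P)$.
\item[(b)] For fixed $\eta>0$ and some $\tau=\tau(\eta)>0$: the codimension is at most $\eta n'$, and $x(S)\le\|x\|_1/8$ for all $x\in\cK(P)$ and $|S|\le\tau n'$.
\end{itemize}
\end{lemma}

\begin{proof}
For (a), shorten the code $\cL^\perp$ of Lemma~\ref{lem:eg}, taking the least $Q$ with $Q^{m'}\ge n'$.

For (b) we use \cite[Theorems 1.3 and 8.1]{BA}. They concern Tanner graphs of bounded check degree and constant variable degree $d$, in which each set $S$ of variables up to some linear size has at least $3d|S|/4$ neighbours, with $d$ divisible by four. For such graphs and each $\theta>0$, there is $\tau>0$ such that the largest $\tau$-fraction of the entries of any pseudocodeword carries at most a $\theta$-fraction of its sum. Random regular graphs of suitable degrees have this expansion at design rates arbitrarily close to one. Shortening adjusts the length.
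\end{proof}

A guard must not create light checks when combined with the other checks. A random placement ensures this. The first step of the proof is close to the decomposition and counting argument of~\cite{KPS}.

\begin{lemma}\label{lem:place}
There is an absolute integer constant $B\geq1$ such that, for all $K\ge2$ and $0<\eps\le1/2$, the following holds for some $\eta>0$ and all large $N$. Let $|X|\le N$, and let $\cG\subseteq\ff_2^X$ have at most $2^u(eN/u)^{\eta u}$ words of weight $u$ for each $1\le u\le N$. Let $P$ have length $2BN$ and codimension at most $\eta N$. Then $P$ can guard a set $Y\supseteq X$ so that the resulting space $\cP$ of checks has minimum distance at least $K$, and for all $g\in\cG$ and $p\in\cP$:
\begin{itemize}
\item[(i)] $|g+p|\ge|g|/2$;
\item[(ii)] $|g\cap p|\le\eps|g|$ whenever $|g|\le\eta N$ and $|p|\le K|g|$.
\end{itemize}
\end{lemma}

\begin{proof}
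Put $k=\lceil4K/\eps\rceil$, take $\eta\le1/k$, and start with $\cP=P^\perp$. While $\cP$ has a subcode of dimension $j\ge1$ whose support has fewer than $kj$ points, puncture $\cP$ on that support. Such a step lowers the dimension by at least $j$, so at most $k\eta N\le N$ points are lost in total. Let $Y$ be the remaining set, of size $N'\ge BN$.

Edmonds' theorem~\cite{Edm} states that a matroid on $Y$ has $k$ disjoint bases if $|S|\ge k(\operatorname{rk}Y-\operatorname{rk}(Y\setminus S))$ for all $S\subseteq Y$. Here the difference of ranks is the dimension of the subcode supported in $S$. So $\cP$ has $k$ disjoint information sets, and its nonzero words have weight at least $k$.

Embed $X$ in $Y$ uniformly at random. Let $(K',\eps')$ be either $(K,\eps)$ or $(2,1/2)$. Call $(g,p)$ bad if $|g|=u\geq1$, $|p|\le K'u$ and $|g\cap p|\ge\eps'u$. Put $\xi=u/N'$. A word $p$ of weight at most $K'u$ has at most $\eps'u/4$ ones on one of the information sets. By~\eqref{eq:binom} there are at most $k(4e/(\eps'\xi))^{\eps'u/4}$ such words. A given pair is bad with probability at most $(eK'\xi/\eps')^{\eps'u}$. Since $\eta\le\eps'/4$, the expected number of bad pairs with $|g|=u$ is at most
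\[ k\big(C_1\xi^{\eps'/2}\big)^u, \]
where $C_1$ depends only on $K'$ and $\eps'$. The sum of these terms over the range $C_1\xi^{\eps'/2}\le1/2$ tends to zero as $N\to\infty$, by dominated convergence.

For $(2,1/2)$ this range includes all $u\le N$ if $B$ is a large absolute constant. For $(K,\eps)$ it includes all $u\le\eta N$ if $\eta$ is small. So some embedding gives (ii), and gives (i) for $|p|\le2|g|$. For $|p|>2|g|$, (i) is trivial.
\end{proof}

\subsection{Net Codes}

By a \emph{net} we mean a set $X$ of $N$ points with $J\ge2$ partitions $\Pi_1,\dots,\Pi_J$ into \emph{blocks}, any two of which share at most one point. The blocks of $\Pi_j$ have size $\ell_j$, where $\ell_1\le\dots\le\ell_J$. Each block is assigned a head, which is a coordinate outside $X$. Several blocks may have the same head. From now on, $0<\eps\le1/100$.

\begin{lemma}\label{lem:net}
For all $J$ and $\eps$ there is $\gamma\in(0,1)$ such that, for every $K\ge2$, the following holds for some $\eta>0$ and all large $N$. Suppose that
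\[ \ell_J\le\eta N,\qquad \ln(eN/\ell_2)\le\eta\ell_1, \]
and that $P$ has length $2BN$ and codimension at most $\eta N$. Then there is a code of dimension at least $N/2$, on the heads and a background $Y\supseteq X$ guarded by $P$, with these properties.
\begin{itemize}
\item[(a)] Let $x$ satisfy all checks. If $R$ is a block with head $a$ and $|T\cap R|\le\gamma|R|$, then $x_a\le\frac12x(R\setminus T)$.
\item[(b)] Every nonzero check $h$ has $|h\cap Y|\ge K$. If $h$ contains a head $a$, then some block $R$ with head $a$ satisfies
\[ |h\cap R|\ge(\tfrac12-\eps)|R|\qquad\text{or}\qquad|h\cap Y|\ge K|R|. \]
\end{itemize}
\end{lemma}

\begin{proof}
Put $\kappa=\eps^2/(100J)$, and choose $\gamma<1/2$ with binary entropy less than $\kappa/2$. Throughout, $\eta$ is sufficiently small in terms of $J,\eps,K$. Note that $\ell_1\ge1/\eta$.

For each block $R$, independently take a uniformly random binary matrix with $\lfloor\kappa|R|\rfloor$ rows, whose columns are indexed by $R$ and its head. By union bounds, the following two conditions hold together with probability at least $1/2$:
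\begin{itemize}
\item every nontrivial combination of rows has at least $(\frac12-\frac\eps3)|R|$ ones in $R$;
\item any $\lfloor\gamma|R|\rfloor+2$ columns are linearly independent.
\end{itemize}
Condition each matrix on this event, and impose all its rows as checks. To prove (a), take a random word in the row space that is one at $a$ and zero on $T\cap R$. It contains each point of $R\setminus T$ with probability $1/2$, so averaging its inequality at $a$ gives the claim.

Consider a combination of rows from all the matrices. Call a block \emph{active} if one of its rows is used. Let $\sigma$ be the sum of the sizes of the active blocks, and let $g$ be the restriction of the combination to $X$. By~\eqref{eq:binom}, for $0<\sigma_0\le4JN$ the number of combinations with $\sigma\le\sigma_0$ is at most
\begin{equation}\label{eq:count}
2^{\kappa\sigma_0}\,(4eJN/\sigma_0)^{J\sigma_0/\ell_1}.
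\end{equation}
We claim that the matrices can be chosen so that every combination has
\begin{equation}\label{eq:heavy}
|g|\ge\sigma/(4J).
\end{equation}
If all active blocks lie in $\Pi_1$, they are disjoint and this is clear. Otherwise $\sigma\ge\ell_2$. Before conditioning, $g$ is uniform on the union of the active blocks, which has at least $\sigma/J$ points. So after conditioning, \eqref{eq:heavy} fails with probability at most $2^{\sigma/\ell_1}e^{-\sigma/(8J)}$. By~\eqref{eq:count} and the hypothesis on $\ell_1$, the total failure probability is at most $\sum_{\sigma\ge\ell_2}e^{-\sigma/(16J)}<1$. This proves the claim.

By~\eqref{eq:count} and~\eqref{eq:heavy}, at most $2^u(eN/u)^{4J^2\eta u}$ of the words $g$ have weight $u$. We may therefore add the guard by Lemma~\ref{lem:place}, with parameters $5JK$ and $\eps/(6K)$. The codimension of the resulting code is at most $\kappa JN+\eta N\le N/2$.

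For (b), write $h\cap Y=g+p$, where $p$ is a check of the guard. If no block is active, then $h=p$ has weight at least $K$ and contains no head. Otherwise $|h\cap Y|\ge|g|/2\ge\ell_1/(8J)\ge K$.

If $a\in h$, then some block $R$ with head $a$ is active. Suppose that $|h\cap Y|<K|R|$. Then $|R|/(4J)\le|g|\le2K|R|$, and $|p|\le|g|+K|R|\le5JK|g|$. Lemma~\ref{lem:place}(ii) gives $|g\cap p|\le\eps|R|/3$. There are at most $\sigma/\ell_1\le8JK\eta|R|\le\eps|R|/3$ other active blocks, and each meets $R$ at most once. Hence $|h\cap R|\ge|g\cap R|-|g\cap p|\ge(\frac12-\eps)|R|$.
\end{proof}

We use two types of net, each with probabilities $\theta_1,\dots,\theta_J$ that depend on a constant $\theta\in(0,1)$.
\begin{itemize}
\item \emph{Type I:} $J=2$, $\ell_1\le\sqrt N\le\ell_2$ and $(\theta_1,\theta_2)=(\theta,1)$. Heads are distinct, except that blocks of $\Pi_2$ may share a head.
\item \emph{Type II:} $\ell_j=\sqrt N$ and $\theta_j=\theta$ for all $j$. Heads are distinct.
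\end{itemize}
Put $\pi=\theta_1\cdots\theta_J$. The \emph{net code} is the code of Lemma~\ref{lem:net} with $K=4B/(\eps\pi)$. Since $\gamma$ does not depend on $K$, we are free to choose $\theta$ after $\gamma$.

\begin{lemma}\label{lem:few}
Let $N$ be large. Any set of at most $\exp(\eps^2\pi^2\ell_J)$ checks of the net code is covered by a vector $x$ with $x(Y)\le(1+2\eps)\pi N$ and the following head values. In each $\Pi_j$, between $(1-\eps)\theta_jN/\ell_j$ and $(1+\eps)\theta_jN/\ell_j$ blocks have a head of value $(\frac12-2\eps)\pi\ell_j/\theta_j$. All other heads are zero.
\end{lemma}

\begin{proof}
Select each block of $\Pi_j$ independently with probability $\theta_j$, and give the stated value to the heads of the selected blocks. Let $W$ be the set of points of $X$ all of whose blocks are selected. Put $x=1$ on $W$ and $x=2/K$ on $Y\setminus W$.

By Markov's inequality, $|W|\le(1+\eps)\pi N$ with probability at least $\eps/(1+\eps)$. As $|Y|\le2BN$, this gives the bound on $x(Y)$. The numbers of selected blocks are as stated with probability $1-o(1)$.

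Let $h$ be one of the given nonzero checks. By Lemma~\ref{lem:net}(b), $x(h\cap Y)\ge2$, which is enough for the background coordinates. Let $a\in h$ be a head, and let $R\in\Pi_j$ be the block given by that lemma. If $|h\cap Y|\ge K|R|$, then $x(h\cap Y)\ge2|R|\ge x_a$.

Otherwise $|h\cap R|\ge(\frac12-\eps)\ell_j$. If $x_a>0$, then $R$ is selected. Given that $R$ is selected, its points belong to $W$ independently with probability $\pi/\theta_j$, since no other block contains two of them. For type I and $j=1$ this probability is one, and $x(h\cap R)\geq x_a$. In all other cases $\ell_j=\ell_J$, and by Hoeffding's bound $x(h\cap R)<x_a$ has probability at most $\exp(-2\eps^2\pi^2\ell_J)$. There are at most $JN$ heads and $\ell_J\ge\sqrt N$, so the union bound over all $h$ and $a$ is $o(1)$.
\end{proof}

\subsection{Cap Codes}

On the AWGNC we also need a bound on each individual head. The next lemma provides one that is almost attained by all heads simultaneously.

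\begin{lemma}\label{lem:cap}
Fix $m\ge2$ and $\eps$. Let $Q\to\infty$ through powers of two, and put $N=Q^m$ and $L=Q^{m-1}$. Let $|A|=O(L)$, let $b'\le\sqrt N$ be an integer tending to infinity, and let $P$ have length $2BN$ and codimension $o(N)$. For large $Q$ there is a code with heads $A\cup\{a_0\}$ and a background $Z$ guarded by $P$, with these properties.
\begin{itemize}
\item[(a)] If $x$ satisfies all checks, then $x_a\le(x(Z)+x(A))/L$ for $a\in A$, and $x_{a_0}\le x(Z)/b'$.
\item[(b)] Let $z>0$. Any head values with $x_a\le z/L$ for $a\in A$ and $x_{a_0}\le z/b'$ extend to a vector that covers all checks and has $x(Z)\le(1+6\eps)z$.
\end{itemize}
\end{lemma}

\begin{proof}
Place $A$ at random in $\ff_Q^m$, and let $X$ be its complement. A word of $\cL$ of weight $u$ has at least $\eps u$ points in $A$ with probability at most $2^u(|A|/N)^{\eps u}\le4^{-u}$. By Lemma~\ref{lem:eg}(a) and (c), we can fix $A$ so that this happens for no nonzero word. Then every nonzero word of $\cL$ has at least $(1-\eps)Q$ points in $X$, and Lemma~\ref{lem:eg}(c) remains true for the restriction $\cL|_X$.

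Next, put each point of $X$ independently into one of the sets $U_1,\dots,U_{b'}$, with probability $(1-\eps)/b'$ each, or else into none. With high probability all $|U_i|\le N/b'$. Let $U$ be a union of $j\ge1$ of these sets, and let $f\in\cL|_X$. Then $|f+U|$ is a sum of independent indicators. With $\omega=(1-\eps)j/b'$, its mean is at least
\[ \nu=\min\{\omega,1-\omega\}\,|X|\ \ge\ \max\{1-\eps,\ \eps j\}\,|X|/b'. \]
So $|f+U|\ge(1-\eps)\nu$ except with probability $e^{-\eps^2\nu/2}$. Words $f$ of weight above $2jN/b'$ satisfy this bound automatically. The remaining pairs $(f,U)$ number $(b')^j2^{o(jN/b')}=2^{o(jN/b')}$. We can therefore fix the sets so that, for all $f$ and $U$,
\begin{equation}\label{eq:far}
|f+U|\ge\max\{1-3\eps,\ \eps j/2\}\,N/b'.
\end{equation}

Impose as checks all lines and all sets $U_i\cup\{a_0\}$. This gives (a). Let $\cG$ be the restriction of their span to $X$. Its nonzero words have weight at least $Q/2$. By~\eqref{eq:far}, a word $f+U$ of weight $u$ has $jN/b'=O(u)$, and hence $|f|=O(u)$. So $\cG$ has $2^{o(u)}$ words of weight $u$. Put $K=4B/\eps$, and add the guard on $Z\supseteq X$ by Lemma~\ref{lem:place}, with parameters $3K$ and $\eps$.

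For (b), put $\zeta=z/((1-4\eps)N)$. Set $x=\zeta$ on $X$ and $x=2\zeta/K$ on $Z\setminus X$. Then $x(Z)\le(1+\eps)N\zeta\le(1+6\eps)z$. Every nonzero check $h$ has $|h\cap Z|\ge K$, which is enough for the background coordinates.

Suppose that $h$ contains a head, and write $h\cap Z=g+p$ with $g\in\cG$ and $p$ a check of the guard. Put $r=N/b'$ if $h$ uses one of the sets $U_i$, and $r=Q$ otherwise. Then $|g|\ge(1-3\eps)r$. Since $N/b'\ge Q$, every head in $h$ has value at most $rz/N$. If $|h\cap Z|\ge Kr$, we are done. Otherwise $|g|\le2Kr=o(N)$ and $|p|\le3K|g|$. Lemma~\ref{lem:place}(ii) now gives $|h\cap X|\ge(1-4\eps)r$, so $x(h\cap Z)\ge rz/N$.
\end{proof}

\section{Codes with Large Finite Pseudoredundancy}

\subsection{The BSC}

\begin{theorem}\label{thm:bsc}
For each $0<\alpha\le1$ there are $c>0$ and $D_0$ such that, for all integers $n,D$ with $D_0\le D\le cn$, some code $\code$ of length $n$, distance $D$ and dimension at least $cD$ satisfies
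\[ 2^{cD}\le\rho^\alpha_\BSC(\code)\le\rho_\BSC(\code)<\infty. \]
\end{theorem}

\begin{proof}
Take $J=2$, $\eps=1/100$ and $\theta=\alpha\gamma/7$. Put $t=\lceil D/2\rceil$ and $s=\lceil t/\gamma\rceil$. Let $X$ be an $\ell\times s$ array, with its columns as $\Pi_1$ and its rows as $\Pi_2$, and give each block its own head. This is a net of type I with $N=\ell s$. Use a guard from Lemma~\ref{lem:guards}(b). Choose the constant $\ell$ so large that Lemma~\ref{lem:net} applies and $\tau\ell\ge1$. Let $\code_0$ be the net code with every background coordinate taken twice and every head three times. Its length and dimension are both $\asymp D$.

\emph{All checks.} Take a vector of $\cK(\code_0)$, let $x$ be the underlying vector of the net code, and put $y=x(Y)$. Let $S$ be any set of $t$ coordinates of $\code_0$. Let $T$ be the union of the columns whose heads have a copy in $S$. These heads sum to at most $x(T)/2$. Each row meets $T$ in at most $t\le\gamma s$ points, so by Lemma~\ref{lem:net}(a) all the row heads together sum to at most $x(X\setminus T)/2$. The heads in $S$ therefore carry at most $3y/2$.

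By the guard, the background coordinates in $S$ carry at most $2\cdot y/8$. So $S$ carries at most $7y/4$, and its complement carries at least $2y-y/4=7y/4$. Hence $\wt^*_\BSC(\code_0)\ge2t\ge D$.

\emph{Few checks.} Given at most $\exp(\eps^2\theta^2s)$ checks of $\code_0$, apply Lemma~\ref{lem:few} to their folds and repeat the resulting vector. Its background carries at most $2(1+2\eps)\theta N=2.04\,\theta N$. Its heads carry at least
\[ 3\cdot2(1-\eps)(\tfrac12-2\eps)\theta N>2.8\,\theta N, \]
and this mass lies on at most $3((1+\eps)\theta s+\ell)$ coordinates. For large $D$, the BSC pseudoweight is thus at most $7\theta s<\alpha D$. Lemma~\ref{lem:distance} completes the proof.
\end{proof}

\subsection{The AWGNC}

\begin{theorem}\label{thm:awgn}
Let $\alpha\in(0,1/2)\cup(1/2,1)$ and $\delta>0$. There are $c>0$ and $D_0$ such that, for all integers $n,D$ with $D_0\le D\le n^{1-\delta}$, some code $\code$ of length $n$ and distance $D$ satisfies
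\[ 2^{cE(n,D)}\le\rho^\alpha_\AWGNC(\code)\le\rho_\AWGNC(\code)<\infty, \]
with $E$ as in~\eqref{eq:E}.
\end{theorem}

\begin{proof}
We may assume $\delta\le1/3$. For $\alpha>1/2$ we use a net of type I, with $J=2$. For $\alpha<1/2$ we use a net of type II, with a fixed $J>1/\alpha$. Let $\eps$ be small in terms of $\alpha-1/J$. Constants in $O(\eps)$ are absolute, while other implied constants may depend on $\alpha$ and $\delta$.

We first construct a code $\code_1$ of length $O(n)$ and a number $w_0\asymp D$ such that:
\begin{itemize}
\item[(A)] $\wt^*_\AWGNC(\code_1)\ge(1-O(\eps))w_0$;
\item[(B)] any $2^{c'E(n,D)}$ checks are satisfied by a nonzero vector of pseudoweight at most $(1+O(\eps))w_0/J$, for some constant $c'>0$.
\end{itemize}
For this purpose we may assume $n\le D^{3/2}$ in type I and $n\le D^2$ in type II, because $E(n,D)=D$ for all larger $n$.

\emph{Construction.} Fix constants $\theta\le\eps^2\gamma/(4J^2)$ and $\Lambda\ge4J/\eps$ such that $1/\theta$ and $2\Lambda$ are powers of four. Below, $Q$ is a power of four and $\mu$ is a positive integer. We put
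\[ L=Q^{m-1},\qquad s=\frac{L}{2\theta\Lambda},\qquad w_0=8\Lambda L\mu^2=16\,\theta\Lambda^2s\mu^2. \]

In type I, take $m=\lceil1/\delta\rceil$ and $\mu=1$, and choose $Q$ with $s\asymp D$. Put $b=\sqrt{\theta s}$ and $b'=2\Lambda b$, so that $bb'=L$. Choose a power of two $\ell_1\le b$ with $\ell_1\asymp n/D$. Let $X$ be an $\ell_1\times s$ array, so $N=\ell_1s\asymp n$. The columns form $\Pi_1$, and their heads form $A$. Cut each row into $b/\ell_1$ equal segments. These $b$ segments form $\Pi_2$, and all of them have the head $a_0$. Their size is $\ell_2=N/b\asymp n/\sqrt D$.

In type II, take $m=2$ and $b'=Q$. Choose $Q$ and $\mu$ with $s\asymp(n^2/D)^{1/3}$ and $\mu\asymp(D^2/n)^{1/3}$. Let $X=\ff_s^2$, so $N=s^2$, and take $J$ parallel classes of lines as partitions. Their heads form $A$.

In both types, $w_0\asymp D$, $\ell_J\asymp E(n,D)$ and $|A|=O(L)$. Each partition whose heads lie in $A$ has $s$ blocks. The hypotheses of Lemma~\ref{lem:net} hold for large $D$, since $\ell_J=o(N)$ and $\ell_1$ is at least a fixed positive power of $N$.

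Impose both the checks of the net code, with background $Y$, and those of the cap code, with a disjoint background $Z$. In type II, set $a_0$ to zero and delete it. Guard $Y$ and $Z$ separately by Lemma~\ref{lem:guards}(a), with $m'=2\lceil1/\delta\rceil$. To obtain $\code_1$, take each coordinate of $Y$ exactly $\Lambda\mu$ times, each coordinate of $Z$ exactly $\mu$ times, and each head once. The length is $O(\mu N+\mu Q^m)=O(n)$.

The guards give $x_v\le x(Y)/V$ on $Y$ and $x_v\le x(Z)/V$ on $Z$, where $V=\min\{N,Q^m\}^{1-1/m'}$. We note that
\begin{equation}\label{eq:V}
s\mu=o(V).
\end{equation}
In type I this holds because $s=O(n^{1-\delta})$ and $s=O(Q^{m-1})$. In type II we have $V=\Omega(s^{2-\delta})$, whereas $s\mu\asymp s^2D/n=O(s^{2-2\delta})$.

\emph{Proof of (A).} Take a vector of $\cK(\code_1)$ with sum $1$, and let $x$ be the vector before repetition. Put $y=x(Y)$ and $z=x(Z)$, so that $\mu(\Lambda y+z)\le1$. The background contributes at most
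\[ \mu(\Lambda y^2+z^2)/V\le1/(\mu V)=o(1/w_0) \]
to the squared norm, by~\eqref{eq:V}.

By Lemma~\ref{lem:net}(a), the heads of one partition sum to at most $y/2$. Lemma~\ref{lem:cap}(a) then gives $x_a\le(z+Jy)/L$ for all $a\in A$. In each partition whose heads lie in $A$, call the $t=\lfloor\eps\gamma s/J\rfloor$ largest heads \emph{high}, and call their blocks high as well. The other heads in $A$ are at most $y/(2(t+1))$. Their squares therefore sum to at most
\[ \frac{Jy^2}{4(t+1)}\le\frac{J^2}{4\eps\gamma s\Lambda^2\mu^2}=\frac{4J^2\theta}{\eps\gamma}\cdot\frac1{w_0}\le\frac{\eps}{w_0}. \]

In type II, a high block meets the other high blocks in at most $Jt\le\gamma s$ points. We avoid these points in Lemma~\ref{lem:net}(a). What remains of the high blocks is pairwise disjoint, so the high heads sum to at most $y/2$.

In type I, let $T$ be the union of the high columns. The high heads sum to at most $x(T)/2$. As $|T|\le\eps\gamma N$, at least $(1-\eps)b$ segments have at most a $\gamma$-fraction of their points in $T$. Averaging Lemma~\ref{lem:net}(a) over these segments, and multiplying by the bound of Lemma~\ref{lem:cap}(a), we get
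\[ x_{a_0}^2\le\frac{x(X\setminus T)}{2(1-\eps)b}\cdot\frac z{b'}=\frac{x(X\setminus T)\,z}{2(1-\eps)L}. \]

So in both types, the squares of the high heads and of $a_0$ (if present) sum to at most
\[ \frac{y(z+Jy)}{2(1-\eps)L}\le\frac1{2(1-\eps)L}\Big(\frac1{4\Lambda\mu^2}+\frac J{\Lambda^2\mu^2}\Big)\le\frac{1+\eps}{1-\eps}\cdot\frac1{w_0}. \]
Adding the three contributions proves (A).

\emph{Proof of (B).} Take at most $\exp(\eps^2\pi^2\ell_J)$ checks of $\code_1$. Fold each of them, and write the fold as a check of the net code plus a check of the cap code. Apply Lemma~\ref{lem:few} to the first summands, and put $z=\Lambda\pi N$.

The nonzero heads in $A$ have the value
\[ (\tfrac12-2\eps)\frac{\pi N}{\theta s}=(1-4\eps)\frac zL. \]
In type I, we also have $x_{a_0}=(\frac12-2\eps)\pi N/b=(1-4\eps)z/b'$. So Lemma~\ref{lem:cap}(b) extends $x$ to $Z$ in such a way that the second summands are covered too. By Lemma~\ref{lem:repeat}, the repetition of $x$ satisfies the given checks.

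Each of the two backgrounds carries at most $(1+O(\eps))\mu z$, and the heads carry at most $Jz/\Lambda\le\eps z$. Each partition with heads in $A$ has at least $(1-\eps)\theta s=(1-\eps)L/(2\Lambda)$ nonzero heads, so it contributes at least $(1-O(\eps))z^2/(2\Lambda L)$ to the squared norm. In type I the head $a_0$ contributes the same amount, since $(b')^2=2\Lambda L$. The pseudoweight is therefore at most
\[ (1+O(\eps))\frac{(2\mu z)^2}{Jz^2/(2\Lambda L)}=(1+O(\eps))\frac{w_0}J. \]
This proves (B).

\emph{Adjusting the parameters.} Apply the construction to $(n/C_2,D/C_1)$ in place of $(n,D)$, and with $\delta/2$ in place of $\delta$. Choose the constant $C_1$ so that $w_0\le\eps D$. Repeating all coordinates $r$ times multiplies AWGNC pseudoweights by $r$. Take the least $r$ that raises the bound in (A) to at least $D$. Then $r=O(1)$, and the bound in (B) becomes $(1+O(\eps))D/J<\alpha D$. Choose the constant $C_2$ so that the length is at most $n/2\le n-D$. These changes alter $E$ only by a constant factor, and Lemma~\ref{lem:distance} completes the proof.
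\end{proof}

\begin{corollary}
Fix $\alpha$, and let $R^\alpha(n)$ be the maximum of $\rho^\alpha(\code)$ over all codes of length $n$.
\begin{itemize}
\item[(a)] On the BSC, $\log R^\alpha(n)\asymp n$ for $0<\alpha\le1$.
\item[(b)] On the AWGNC, $\Omega(n^{2/3})\le\log R^\alpha(n)\le O(n^{2/3}\log n)$ for $1/2<\alpha<1$.
\item[(c)] On the AWGNC, $\Omega(n^{1/2})\le\log R^\alpha(n)\le O(n^{1/2}\log n)$ for $0<\alpha<1/2$.
\end{itemize}
All three lower bounds are attained by codes of finite pseudoredundancy on the channel in question. In (a) these codes are asymptotically good.
\end{corollary}

\begin{proof}
For the lower bounds, take $D=\lfloor cn\rfloor$, $\lfloor n^{2/3}\rfloor$ and $\lfloor n^{1/2}\rfloor$, respectively. The upper bound in (a) holds because there are at most $2^n$ checks. The other two follow by maximising $E(n,w)$ over $w$ in Theorem~\ref{thm:upper}.
\end{proof}

We have not determined the AWGNC exponent at the two values $\alpha=1/2$ and $\alpha=1$. The corollary places it between $n^{1/2}$ and $n^{2/3+o(1)}$ at the first, and between $n^{2/3}$ and $n$ at the second. Theorem~\ref{thm:awgn} also leaves open the range $D=n^{1-o(1)}$.

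\section{The Golay Codes}

The $[23,12,7]$ and $[24,12,8]$ Golay codes have infinite BSC pseudoredundancy~\cite{ZFS}. On the AWGNC the answer is different. We use the standard facts about the Steiner systems $S(4,7,23)$ and $S(5,8,24)$ formed by their minimum-weight words~\cite{MS}.

\begin{theorem}
For either Golay code, the parity-check matrix $H$ formed by all checks of weight $8$ has $\wt^{\min}_\AWGNC(H)=D$. Hence $\rho_\AWGNC\le506$ for length $23$, and $\rho_\AWGNC\le759$ for length $24$.
\end{theorem}

\begin{proof}
Let $x\in\cK(H)$. Let $O$ be the word of weight $D$ that contains the positions of the $D-3$ largest entries. Put $S=x(O)$, and let $\mu$ and $\mu+\Delta$ be the smallest and largest entries on $O$. Let $R$ and $p$ be the sum and the maximum of the $16$ entries outside $O$. Then
\begin{equation}\label{eq:golay}
\|x\|_1^2-D\|x\|_2^2\ \ge\ S^2-D\sum_{i\in O}x_i^2+R\,(2S+R-Dp).
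\end{equation}
If $\Delta=0$, the right-hand side is nonnegative, because $S=D\mu\ge Dp$. So we may normalise $\Delta=1$.

Let $i,j\in O$ be positions of the largest and smallest entries. The rows meeting $O$ in exactly $\{i,j\}$ induce a $2$-$(16,6,2)$ design outside $O$. Indeed, in the extended code five octads pass through $i,j$ and two given outside points. Three of them cover the other six points of the octad containing $O$, and the remaining two meet it only in $\{i,j\}$.

Ten blocks of this design avoid a fixed position of value $p$, and each other outside point lies in four of these ten. Summing their inequalities at $i$ gives $10\le4(R-p)$.

Put $q=\max\{p-\mu,0\}\le1$ and $s=S-D\mu$. We have $R\ge\frac52+q$, and the choice of $O$ gives $s\ge1+(D-4)q$. It follows that $2S-Dp\ge2s-Dq>0$. The numbers $x_i-\mu$ for $i\in O$ lie in $[0,1]$, so $S^2-D\sum_{i\in O}x_i^2\ge s^2-Ds$. Thus~\eqref{eq:golay} is at least
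\[ \Psi=s^2-Ds+(\tfrac52+q)\big(2s+\tfrac52-(D-1)q\big). \]
This is concave in $q$, so it suffices to check the endpoints of $0\le q\le(s-1)/(D-4)$. At $q=0$ we have $\Psi=s^2-(D-5)s+\frac{25}4>0$. At the other endpoint,
\[ \Psi=17\,(q-\tfrac12)^2\ge0\quad(D=8),\qquad \Psi=9q^2-\tfrac{21}2q+\tfrac{21}4>0\quad(D=7). \]
Hence $\|x\|_1^2\ge D\|x\|_2^2$.
\end{proof}

\end{document}
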